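# What a frozen auto-encoder can generate through its time encoding: a large-gain criterion and the optimal width

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Pehlevan and Lu analyze a diffusion model whose denoiser is a tied two-layer auto-encoder, in which time enters through one scalar encoding. They show that the generated density is Gaussian outside the span of the weights. We ask which restrictions remain inside that span when the network is frozen and only the encoding and the stopping time can be chosen.

We consider the linear schedule, tanh activation, a skip connection below one, generic encoding weights and a sufficiently large gain. If the span has dimension at least two, then either every distribution on a ball of the span can be approximated, or the deterministic sampler misses the uniform law on some segment. A condition on the weight directions decides which case holds. The least width that generates every distribution on a $\kappa$-dimensional ball is $\kappa$ for $\kappa\ge4$, but $\kappa+1$ for $\kappa=2,3$. At Gaussian initialization with large variance, a network of width $r\ge3$ is universal on a ball of its span with probability tending to $1-2^{1-(r-1)(r-2)/2}$ as the ambient dimension grows. We do not bound the complexity of the encodings.

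## Introduction

A diffusion model produces samples by integrating an equation whose drift is a neural network, so its architecture limits what it can generate. Cui, Pehlevan and Lu [1] make this precise for a two-layer denoising auto-encoder (DAE) with tied weights and $r$ hidden units. They reduce sampling to an $r$-dimensional equation whose coefficients are summary statistics of the trained network.

Their description contains one hard restriction: outside the span of the weights, the generated density is an isotropic Gaussian. Inside the span, their experiments show spurious modes and loss of variance, and switching on the time encoding $p_t=\cos(\pi t)$ changes little. One might therefore expect further restrictions, valid for all the encodings that their theory allows.

At large gain, we determine exactly when there are any. For some networks, including most randomly initialized ones with at least four hidden units, the encoding alone can produce any law on a ball of the span. For the others, we exhibit a law that the deterministic sampler cannot approach.

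### Main contributions

We use the linear interpolation schedule throughout. The positive results concern tanh networks with skip connection $b<1$, generic encoding weights and large gain, and hold for every continuous noise schedule. The lower bounds concern the deterministic sampler, and hold for every nondecreasing Lipschitz activation.

- We give a necessary and sufficient condition on the weight directions, called *frustration*, for a frozen network to be universal on a ball of its span, when that span has dimension at least two.
- We find the least width that is universal on a $\kappa$-dimensional ball, for every $\kappa\ge2$. The bound $r\ge\kappa$ implied by [1] is attained exactly when $\kappa\ge4$.
- We compute the limiting probability that an untrained network is universal. It is $0$, $3/4$ and $31/32$ at widths $3$, $4$ and $5$. As a consequence, the high-dimensional limit of [1] cannot be made uniform over encodings and stopping times.

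### Related works

**Time-dependent weights–** Shallow networks can learn targets on a hidden subspace when an infinitely wide network is fitted at each time step [3]. Neural ODEs with time-dependent weights approximately transport broad classes of measures [4, 5, 6], and [7] relates such universality to point interpolation. In our setting no weight depends on time or on the target.

**Small control families–** The closest results reduce the number of controls. Cuchiero, Larsson and Teichmann [8] interpolate finite data sets with five fixed vector fields and five signed controls. Duan and Cai [9] approximate orientation-preserving diffeomorphisms in dimension at least two, using all affine fields and one ReLU field. Sontag and Sussmann [10] steer a single trajectory of a recurrent tanh network, possibly with one input. Here one scalar input must steer a whole distribution, every available field is a gradient, and none can be run backwards. We also obtain matching bounds on the width. In discrete time, [11] stores a target law in an initialization bias of a fixed ReLU recurrence and obtains optimal rates.

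**Methods–** We use two published theorems on matrix semigroups [12, 13, 14], stated in Appendix A. We also borrow relaxed controls [17], the enlargement technique of Jurdjevic and Kupka [15], the stability of controllability [16], and a tail argument from [10]. Extracting flows from rescaled germs is familiar in holomorphic dynamics [20], as is approximation by shears [21]. Generating a law along a curve appears in [22]. Invariant orthants are classical for cooperative, competitive and bilinear systems [18, 19].

## 1 Problem formulation

**Architecture–** Write $u_i\in\mathbb R^d$ for the columns of the matrix $w/\sqrt d$ of [1]. The denoiser is
$$f(t,x)=bx+\sum_{i=1}^r u_i\,\sigma(u_i\cdot x+p_tv_i).$$
The parameters $b,u,v$ are frozen, and the time encoding $p:[0,1]\to\mathbb R$ is continuous. Unless stated otherwise, $\sigma=\tanh$ and
$$a:=1-b>0.$$
By [1, Result 2.1], long training gives $b<1$ when the average variance of the target is small.

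**Sampling–** With the schedule $\alpha_t=1-t$, $\beta_t=t$ and a continuous noise schedule $\epsilon:[0,1]\to[0,\infty)$, the sampler of [1, 2] is
$$dX_t=\Big[\Gamma_tf(t,X_t)-\Big(\frac1{1-t}+\frac{\epsilon_t}{(1-t)^2}\Big)X_t\Big]dt+\sqrt{2\epsilon_t}\,dW_t,\qquad \Gamma_t=\frac1{1-t}+\frac{t\epsilon_t}{(1-t)^2}.$$
It starts from $X_0\sim\mathcal N(0,I_d)$ and is stopped at some $t<1$. We write $\hat\rho^{\,p}(t)$ for the law of $X_t$. The *deterministic sampler* has $\epsilon\equiv0$.

In the time $s=\int_0^t\Gamma\in[0,\infty)$, the equation becomes
$$dX_s=\Big[-a(s)X_s+\sum_iu_i\,\sigma(u_i\cdot X_s+p_sv_i)\Big]ds+\sqrt{\omega(s)}\,dB_s,\tag{1}$$
where
$$a(s)=a+\frac{\epsilon_t(1-t)}{1-t+t\epsilon_t},\qquad \omega(s)=\frac{2\epsilon_t}{\Gamma_t}.$$
Thus $a(s)\ge a$, $a(s)\to a$ as $s\to\infty$, and $\int_0^\infty\omega<\infty$.

Variation of constants writes $X_s$ as a centered Gaussian vector of uniformly bounded variance, plus a term of norm at most $\sum_i|u_i|/a$. For a fixed tanh network and noise schedule, weak convergence of generated laws is therefore equivalent to convergence in the Wasserstein distance $W_2$.

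**Universality–** A network is *universal on* a bounded set $B$ if, for every noise schedule and every law $\rho$ supported on $B$,
$$\inf_{p,\ t<1}W_2\big(\hat\rho^{\,p}(t),\rho\big)=0.$$
All balls below are closed, centered at the origin and of positive radius.

**Frame and gain–** We write $u_i=g\hat u_i$, where $g>0$ is the *gain* and the nonzero vectors $\hat u_i$ form the *frame*. Their span is $\mathcal W$, of dimension $n\ge2$, and their Gram matrix is $Q$. The summary statistic $\mathcal Q$ of [1] equals $g^2Q$. We write $B_R$ for the ball of radius $R$ in $\mathcal W$.

We call $v$ *generic* if the numbers $|v_i|$ are nonzero and distinct, and the vectors $\hat u_i/v_i$ are distinct. This excludes finitely many hyperplanes.

## 2 Precise characterization of universal networks

We first introduce the condition on the frame. We then show that it decides what the transport can produce, and deduce the optimal width.

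### 2.1 Analysis of the weights

Because $\sigma$ is nondecreasing, unit $i$ can only pull two samples apart along $\hat u_i$. Their difference is acted on by scalars and by the *stretchings*
$$I+\theta\,\hat u_i\hat u_i^\top,\qquad\theta\ge0.$$
We call the frame **frustrated** if the only nonempty closed set of lines through the origin of $\mathcal W$ that every stretching maps into itself is the set of all lines. This depends only on the directions of the weights.

**Result 2.1 (Frustrated frames).**

1. *The $n+1$ vertices of a regular simplex centered at the origin of $\mathcal W$ form a frustrated frame.*
2. *A linearly independent frame is not frustrated if, after changing the signs of some $\hat u_i$, the off-diagonal entries of $Q$ are all nonnegative or all nonpositive. This is always the case when $r=2$ or $r=3$.*
3. *Let $K$ be symmetric with nonzero off-diagonal entries. Suppose that the triangle products $K_{ij}K_{jk}K_{ki}$, over distinct $i,j,k$, take both signs. Then a frame with $Q=I+\eta K$ is frustrated for all sufficiently small $\eta>0$.*

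The proof is in Appendix A. Four indices are needed to have triangles of both signs, which is the origin of the threshold $\kappa=4$.

### 2.2 Analysis of the transport

**Result 2.2 (Universality).** *Fix a frustrated frame, $b<1$ and a generic $v$. There are $g_0,c>0$ such that, for every $g\ge g_0$, the tanh network is universal on $B_{cg}$. This remains true if the encoding is prescribed on an interval $[0,t_0]$, with $t_0<1$, and the stopping time must exceed $t_0$.*

The radius has the right order in $g$, since the mean of $X_t$ has norm at most $g\sum_i|\hat u_i|/a$.

The proof, given in Appendix B, shrinks the sample cloud and moves it to a point $x^*$ where the units switch at well-separated values of $p$. A rapidly oscillating encoding can hold $x^*$ fixed while setting the average slope of each unit separately. Frustration then supplies every orientation-preserving linear map of the small cloud. These maps and one quadratic term suffice to give the cloud any shape. Finally the cloud is magnified.

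**Result 2.3 (Obstruction).** *Suppose that the frame is not frustrated. There are a unit vector $e\in\mathcal W$ and $c>0$, depending only on the frame, such that the deterministic sampler satisfies*
$$W_2\big(\hat\rho^{\,p}(t),\ \mathrm{Unif}[0,Re]\big)\ge cR\qquad\text{for all }R>0.$$
*This holds for every $g>0$, $b\in\mathbb R$, $v$, $p$ and $t<1$, and every nondecreasing Lipschitz $\sigma$.*

Appendix C shows that either the generated law is a product, or the difference of two independent samples lies in a fixed cone with probability bounded below. The law on a suitably oriented segment has neither property.

### 2.3 Optimal width

**Corollary 2.4 (Optimal width).** *Fix $b<1$ and a ball $B$ in a subspace of $\mathbb R^d$ of dimension $\kappa\ge2$. The least width of a tanh network that is universal on $B$ is*
$$r^*(\kappa)=\begin{cases}\kappa+1,&\kappa=2,3,\\ \kappa,&\kappa\ge4.\end{cases}$$

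Thus one frozen network with four hidden units can generate every law on a four-dimensional ball, whereas no network with three units does so on a three-dimensional ball. The proof is in Appendix D.

## 3 Generation without training

**Example 1 – Random initialization.** In high dimension, independent Gaussian weight vectors are almost orthogonal. The signs of their small overlaps decide universality.

**Corollary 3.1 (Untrained networks).** *Fix $r\ge3$, $b<1$ and $v$ with nonzero, distinct $|v_i|$. There is $g_0$ such that the following holds for each fixed $g\ge g_0$. If the entries of $w\in\mathbb R^{d\times r}$ are independent $\mathcal N(0,g^2)$, then*
$$\lim_{d\to\infty}\mathbb P\big(\text{the tanh network is universal on }B_{g/(6a\sqrt r)}\big)=1-2^{\,1-(r-1)(r-2)/2}.$$
*With the complementary limiting probability, it is universal on no ball of $\mathcal W$.*

The proof is in Appendix D.

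**Example 2 – One encoding for all targets.** Under the assumptions of Result 2.2, fix a noise schedule. List a countable dense set of laws on $B_{cg}$, with each law repeated infinitely often. Extend the encoding successively so that the $k$-th law is approached within $1/k$ at a time $t_k>\max(t_{k-1},1-1/k)$.

This gives one continuous encoding on $[0,1)$ for which every law on $B_{cg}$ is a limit point of $\hat\rho^{\,p}(t)$ as $t\to1$. Only the stopping time then depends on the target.

## 4 Limits of the asymptotic description

**Uniformity–** In the setting of Corollary 3.1, the statistic $\mathcal Q$ tends to $g^2I$. The limiting equation of [1, Result 2.2] for $Z_t=(u_i\cdot X_t)_i$ then decouples. Its solution $Z_t^\infty$ has independent coordinates, whatever the encoding.

**Remark 4.1 (The limit is not uniform).** *For $r\ge4$ and $g\ge g_0$, there is $c>0$ such that*
$$\liminf_{d\to\infty}\ \mathbb P\Big(\sup_{p,\ t<1}W_2\big(\mathrm{Law}(Z_t\mid w),\mathrm{Law}(Z_t^\infty)\big)\ge c\Big)\ge\frac34.$$

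Indeed, the uniform law on the segment $[0,\theta(1,\dots,1)]$ is at positive distance from the closed set of product laws. For a small fixed $\theta$ and $Q$ near $I$, it is the image under $x\mapsto(u_i\cdot x)_i$ of a law on the ball of Corollary 3.1. This does not conflict with [1], where $p$ and $t$ are fixed before $d\to\infty$.

**Training grids–** The experiments of [1] train on finite grids of times. If the grid lies in $[0,t_0]$, encodings that agree on $[0,t_0]$ give identical training trajectories. Whenever the trained parameters satisfy Result 2.2, the same training run is therefore compatible with approximating any law on $B_{cg}$.

### Conclusions

For a frustrated tanh network at large gain, the time encoding can reach every law on a ball of the weight span. Without frustration it cannot. This gives the exact minimal width in every latent dimension $\kappa\ge2$.

Our encodings oscillate rapidly and the stopping times are close to one. We do not bound their complexity or claim that they can be learned. The criterion at moderate gain remains open.

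## A Derivation of Result 2.1

### A.1 Matrix semigroups

Let $\mathrm{GL}^+$ be the group of linear maps of $\mathcal W$ with positive determinant. For a finite list $\mathcal A$ of linear maps, let $\Sigma(\mathcal A)$ be the set of finite products of the maps $e^{tA}$, with $t\ge0$ and $A\in\mathcal A$. Let $\Sigma_1(\mathcal A)\subset\mathrm{SL}(\mathcal W)$ be its image under $M\mapsto M/(\det M)^{1/n}$. We use two published facts.

- **(F1)** If $\mathcal A$ generates the Lie algebra $\mathfrak{gl}(\mathcal W)$, then $\Sigma(\mathcal A)$ has nonempty interior in $\mathrm{GL}^+$ [12].
- **(F2)** For $n\ge2$, a subsemigroup of $\mathrm{SL}(n,\mathbb R)$ that has nonempty interior and acts transitively on the lines through the origin is the whole group [13, 14].

**Lemma A.1.** *Suppose that $\mathcal A$ generates $\mathfrak{gl}(\mathcal W)$. Either $\Sigma_1(\mathcal A)=\mathrm{SL}(\mathcal W)$, or $\Sigma(\mathcal A)$ preserves a proper closed set of lines with nonempty interior.*

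*Proof.* Write $\Sigma=\Sigma(\mathcal A)$ and let $O$ be its interior, which is nonempty by (F1). If the first alternative fails, (F2) gives lines $\ell,\ell'$ with $\ell'\notin\Sigma\ell$. The open set $O^{-1}\ell'$ is then disjoint from $\Sigma\ell$, and hence from its closure. That closure is invariant and contains the open set $O\ell$. ∎

**Lemma A.2** (a case of [16]). *If $\Sigma(\mathcal A)=\mathrm{GL}^+$, the same holds for all lists sufficiently close to $\mathcal A$.*

*Proof.* The images of countably many smooth maps
$$(t_1,\dots,t_k)\in(0,\infty)^k\longmapsto e^{t_1A_{j_1}}\cdots e^{t_kA_{j_k}}$$
cover $\mathrm{GL}^+\setminus\{I\}$. By Sard's theorem, one of them is a submersion at some point. Append a product equal to the inverse of its value there. The new map is a submersion at a point where its value is $I$. By the implicit function theorem, its image still contains a neighborhood of $I$ after a small change of $\mathcal A$. Such a neighborhood generates the connected group $\mathrm{GL}^+$ as a semigroup. ∎

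### A.2 Generating sets of slopes

Put $P_{ij}=\hat u_i\hat u_j^\top$. The stretchings are the maps $e^{tP_{ii}}$, $t\ge0$. By the Lie–Trotter formula, a closed set of lines invariant under stretchings is also invariant under
$$\exp\Big(\theta I+\sum_iD_iP_{ii}\Big),\qquad\theta\in\mathbb R,\quad D_i\ge0.\tag{2}$$

Call the frame *connected* if the graph with edges $\{i,j\}$ for $Q_{ij}\ne0$ is connected. We have
$$[P_{ii},P_{jj}]=Q_{ij}(P_{ij}-P_{ji}),\qquad [P_{ii},P_{ij}-P_{ji}]=Q_{ii}(P_{ij}+P_{ji})-2Q_{ij}P_{ii},$$
$$[P_{ij},P_{jk}]=Q_{jj}P_{ik}-Q_{ik}P_{jj}.$$
So for a connected frame, the $P_{ii}$ generate all the $P_{ij}$, and hence $\mathfrak{gl}(\mathcal W)$. A disconnected frame is not frustrated, since the span of one component is invariant.

For $D\in(0,\infty)^r$, set $A_D=-aI+\sum_iD_iP_{ii}$. Call a finite set $\mathcal D\subset(0,\infty)^r$ *generating* if $\Sigma((A_D)_{D\in\mathcal D})=\mathrm{GL}^+$.

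**Lemma A.3.** *A frame is frustrated if and only if it has a generating set.*

*Proof.* A generating set implies frustration by (2).

Conversely, let the frame be frustrated, and hence connected. Put $\mathcal A=(-I,P_{11},\dots,P_{rr})$. Lemma A.1 gives $\Sigma_1(\mathcal A)=\mathrm{SL}(\mathcal W)$. A nontrivial stretching can therefore be completed to a product of stretchings that is a positive multiple of $I$. Its determinant exceeds one. Combining its powers with $e^{-t}I$ gives all positive scalars, so $\Sigma(\mathcal A)=\mathrm{GL}^+$.

By Lemma A.2, we may add a small positive multiple of $-I+\sum_jP_{jj}$ to each member of $\mathcal A$. Each resulting map is a positive multiple of some $A_D$. ∎

### A.3 The three families

**Part 1.** The simplex is connected, and $\sum_iP_{ii}$ is a multiple of $I$. Hence $e^{-tP_{ii}}$ has the form (2). A closed invariant set of lines is thus invariant under the group $\Sigma((\pm P_{ii})_i)$. By (F1) this group is open, so it equals $\mathrm{GL}^+$.

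**Part 2.** Use the coordinates $z_i=\hat u_i\cdot x$. A stretching acts by $z\mapsto z+\theta z_iQe_i$, and its inverse by
$$z\mapsto z-\frac{\theta}{1+\theta Q_{ii}}\,z_iQe_i.$$
If the off-diagonal entries are nonnegative, stretchings preserve the set of lines spanned by vectors in the closed positive orthant. If they are nonpositive, the inverses preserve the open positive orthant, so stretchings preserve the set of lines that miss it. Both sets are closed, nonempty and proper.

For $r=2$ there is only one off-diagonal value. For $r=3$, change signs so that $Q_{12},Q_{13}\ge0$. If $Q_{23}<0$, change the sign of $\hat u_1$ as well.

**Part 3.** We prove a locally uniform statement:

> For all symmetric $K'$ near $K$ and all small $\eta>0$, the fixed set $\mathcal D_0=\{a\mathbf 1,\ a(\mathbf 1+e_i),\ a(\mathbf 1-e_i/2):i\le r\}$ is generating for $Q=I+\eta K'$.

In the coordinates $z$, we have $A_D=-aI+Q\,\mathrm{diag}(D)$. Up to positive factors, the maps given by $\mathcal D_0$ are $K'$ and $\pm E_{ii}+O(\eta)$, where $E_{ij}$ denotes a matrix unit. By Lemma A.2, it suffices to prove $\Sigma(\mathcal A)=\mathrm{GL}^+$ for $\mathcal A=(K,\pm E_{11},\dots,\pm E_{rr})$.

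For $i\ne j$,
$$[E_{ii},[E_{jj},K]]=-K_{ij}(E_{ij}+E_{ji}),\qquad[E_{ii},E_{ij}+E_{ji}]=E_{ij}-E_{ji},$$
so $\mathcal A$ generates $\mathfrak{gl}$. Its semigroup contains all positive diagonal matrices, including the scalars. By Lemma A.1, it remains to show that a closed invariant set $\mathcal C$ of lines with nonempty interior contains every line.

Let $\Lambda$ be diagonal, with entries $\theta$ at $i$, $1/\theta$ at $j$, and $1$ elsewhere. As $\theta\to\infty$,
$$\Lambda e^{tK/\theta^2}\Lambda^{-1}\longrightarrow I+tK_{ij}E_{ij}.$$
Hence $\mathcal C$ is invariant under the moves $z_i\leftarrow z_i+tK_{ij}z_j$, for $t\ge0$ and $i\ne j$.

Change signs so that $K_{1j}>0$ for all $j\ge2$. The off-diagonal entries among the indices $2,\dots,r$ take both signs, since otherwise all triangle products would have the same sign. Some two entries of opposite signs share an index, so we may relabel to have $K_{23}>0>K_{34}$.

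The set $\mathcal C$ contains a line through a vector with $z_1=1$. Using $z_1$, we can raise any other coordinate at will. Now proceed as follows.

1. Raise $z_4$ above zero, and use it to make $z_3$ negative.
2. Use $z_3$ to make $z_2$, and each $z_k$ with $k\ge5$ and $K_{k3}>0$, as negative as desired.
3. Raise $z_3$ above zero. Use it to make $z_4$, and the remaining $z_k$ with $k\ge5$, as negative as desired.
4. Use $z_2$ to make $z_3$ as negative as desired.

Raising the coordinates once more reaches any vector with $z_1=1$. Since $\mathcal C$ is closed, it contains every line. ∎

## B Derivation of Result 2.2

Replacing $(u_i,v_i)$ by $(-u_i,-v_i)$ does not change a tanh network, so we assume $v_i>0$. Fix a generating set $\mathcal D$, given by Lemma A.3.

### B.1 Averaged encodings

For a probability measure $\nu$ on $[-\infty,\infty]$, define on $\mathcal W$ the field
$$F_\nu(x)=-ax+\sum_iu_i\int\tanh(u_i\cdot x+pv_i)\,d\nu(p).$$
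A *program* is a piecewise weakly continuous family $(\nu_s)_{0\le s\le T}$. Let $\mathcal S$ be the set of time-$T$ maps of $\dot x=F_{\nu_s}(x)$, over all programs. It is a semigroup of smooth orientation-preserving diffeomorphisms. We return to ordinary encodings and to the noise in B.5.

For $z\in\mathbb R^r$, put $h_k(z,p)=(\tanh^{(k)}(z_i+pv_i))_{i\le r}$. Let $C_k(z)$ be the convex hull of the compact curve $p\mapsto(h_0,\dots,h_k)(z,p)$. It is the set of averages of this curve over all $\nu$.

**Lemma B.1.** *For every $z$, the origin is interior to $C_0(z)$, and $C_2(z)$ has nonempty interior.*

*Proof.* The first argument follows [10]. Suppose that $\gamma\ne0$ and $\gamma\cdot h_0(z,p)\ge0$ for all $p$. The limits at $\pm\infty$ give $\sum_i\gamma_i=0$. Let $j$ have the smallest $v_j$ among the indices with $\gamma_j\ne0$. Then
$$\gamma\cdot h_0(z,p)\sim\mp2\gamma_je^{\mp2(z_j+pv_j)}\qquad(p\to\pm\infty).$$
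These two signs are opposite, a contradiction.

If $C_2(z)$ had empty interior, a nontrivial combination of the functions $\tanh^{(k)}(z_i+pv_i)$, $k\le2$, would be constant in $p$. Extend it meromorphically, and let $j$ have the largest $v_j$ among the units that occur. At $p=(-z_j+\mathrm i\pi/2)/v_j$, the other units that occur are holomorphic. The terms of unit $j$ have poles of distinct orders there, which cannot cancel. ∎

### B.2 A point at which the units can be addressed separately

**Lemma B.2.** *After relabeling the units, there is $m\in(-1,1)^r$ such that both $m_i$ and $q_i:=(Qm)_i/v_i$ are strictly decreasing in $i$.*

*Proof.* The vectors $\xi_i=\hat u_i/v_i$ are distinct. Let $x^\circ$ maximize
$$J(x)=\sum_{i<j}v_iv_j\,|(\xi_i-\xi_j)\cdot x|$$
on the unit sphere of $\mathcal W$. Then $J(x^\circ)>0$ and $J(x)\le J(x^\circ)|x|$.

Suppose that $e=\xi_i-\xi_j$ is orthogonal to $x^\circ$ for some $i\neq j$. Convexity of the other terms gives
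$$J(x^\circ+te)+J(x^\circ-te)\ge2J(x^\circ)+2v_iv_j|e|^2|t|.$$
This contradicts the upper bound $2J(x^\circ)+O(t^2)$. We may therefore label the units so that $\xi_i\cdot x^\circ$ is strictly decreasing.

The Lagrange condition now reads
$$J(x^\circ)x^\circ=\sum_i\tilde m_i\hat u_i,\qquad\tilde m_i=\sum_{j>i}v_j-\sum_{j<i}v_j.$$
Take $m=\tilde m/(2\sum_jv_j)$. It is strictly decreasing, and $q$ is a positive multiple of $(\xi_i\cdot x^\circ)_i$. ∎

Set
$$x^*=\frac1a\sum_im_iu_i,\qquad z^*=(u_i\cdot x^*)_i,\qquad\lambda=\min_{e\in\mathcal W,\,|e|=1}\max_i|\hat u_i\cdot e|>0,\qquad R_g=\frac{g\lambda}{3a}.$$

**Lemma B.3.** *There is $g_0>\sqrt{2a}/\lambda$ such that, for $g\ge g_0$:*

- *(a) $(m,D/g^2)$ is interior to $C_1(z^*)$ for every $D\in\mathcal D$;*
- *(b) there are $\Phi_{\rm in},\Phi_{\rm out}\in\mathcal S$ with $\Phi_{\rm in}(0)=x^*$ and $\Phi_{\rm out}(x^*)=0$;*
- *(c) $x\cdot F_{\delta_0}(x)>0$ for $0<|x|\le R_g$.*

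*For fixed $a,v,m,\mathcal D$, one $g_0$ works whenever $q$ stays in a compact set of strictly decreasing vectors and $\lambda$ is bounded away from zero.*

*Proof.* (a) Put $z(L)=L(v_iq_i)_i$, so that $z^*=z(g^2/a)$. For $0\le j\le r$, let $\chi^j$ have its first $j$ entries equal to $1$ and the others equal to $-1$.

Evaluate $(h_0,h_1)(z(L),p)$ at $p=\pm\infty$, at the midpoints $p=-L(q_j+q_{j+1})/2$, and at the thresholds $p=-Lq_j$. Up to errors $O(e^{-\gamma L})$ with $\gamma>0$, this gives the $2r+1$ affinely independent points
$$(\chi^j,0)\quad(0\le j\le r),\qquad\big(\tfrac12(\chi^{j-1}+\chi^j),\,e_j\big)\quad(1\le j\le r).$$
With $m_0=1$ and $m_{r+1}=-1$, we have $m=\sum_j\theta_j\chi^j$, where the numbers $\theta_j=(m_j-m_{j+1})/2$ are positive and sum to one.

The barycentric coordinates of $(m,D/g^2)$ are therefore $\theta_j+O(g^{-2})$ on the first family and $D_j/g^2$ on the second. The errors in the vertices change them by $O(e^{-\gamma g^2/a})$, so they remain positive for large $g$.

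(b) At $x=\theta x^*$, with $0\le\theta\le1$, put $L=\theta g^2/a$. The available velocities are
$$\sum_i(y_i-\theta m_i)u_i,\qquad y\in C_0(z(L)).$$
If $\theta'm$ is interior to $C_0(z(L))$, then $(\theta'-\theta)ax^*$ is an interior velocity, because the $u_i$ span $\mathcal W$.

By Lemma B.1, a small negative $\theta'$ is always allowed. We claim that some $\theta'>\theta$ is allowed too. The vertices $\chi^j$ show that $m$ is interior to $C_0(z(L))$ for all $L$ above some $L_0$, so there we can take $\theta'>1$. For $L\le L_0$, Lemma B.1 and compactness give a fixed admissible $\theta'>0$. It exceeds $\theta\le aL_0/g^2$ for large $g$.

An interior velocity lies inside a simplex with vertices $F_{\nu_0}(x),\dots,F_{\nu_n}(x)$. Its barycentric coordinates stay positive and continuous for nearby $x$. Covering the segment $[0,x^*]$ by finitely many such neighborhoods gives a program that traverses it, in either direction.

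(c) For $y\ge0$ we have $y\tanh y\ge\frac12\min(y^2,y)$. Keeping only the unit with the largest $|u_i\cdot x|$ gives
$$x\cdot F_{\delta_0}(x)\ge-a|x|^2+\tfrac12\min\big(g^2\lambda^2|x|^2,\ g\lambda|x|\big)>0.$$

The constants $\gamma$ and $L_0$, and the fixed $\theta'$ in (b), can be chosen uniformly over the stated range. ∎

From now on $g\ge g_0$ is fixed. Call $\Phi\in\mathcal S$ a *loop* if $\Phi(x^*)=x^*$. Call a vector field $G$ *radial* if $G(y)$ and $y$ are linearly dependent for every $y$.

**Lemma B.4.** *Every element of $\mathrm{GL}^+$ is the derivative at $x^*$ of a loop. Moreover, some loop satisfies*
$$\Phi(x^*+y)=x^*+y+P(y)+O(|y|^3)$$
*with $P$ homogeneous quadratic and not radial.*

*Proof.* By Lemma B.3(a), for each $D\in\mathcal D$ some $\nu$ gives $(h_0,h_1)(z^*,\cdot)$ the average $(m,D/g^2)$. Then $F_\nu$ vanishes at $x^*$ and has derivative $A_D$ there. Since $\mathcal D$ is generating, the first claim follows.

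Fix one $D$. The convex set $C_2(z^*)$ has nonempty interior, which projects onto the interior of $C_1(z^*)$. There are thus two such measures $\nu,\nu'$ whose averages of $h_2$ differ by $2\gamma e_1$, with $\gamma\ne0$. The quadratic parts of their fields at $x^*$ differ by $\gamma(u_1\cdot y)^2u_1$.

Run each field for time $h$, and follow both by the same loop with derivative $e^{-hA_D}$. The two resulting loops have derivative $I$, and their quadratic parts differ by
$$h\gamma(u_1\cdot y)^2u_1+O(h^2).$$
Radial quadratic fields form a linear subspace. It does not contain $(u_1\cdot y)^2u_1$, since $n\ge2$. For small $h$, one of the two loops is therefore as required. ∎

### B.3 Dynamics at small scale

For $\Phi\in\mathcal S$, put $\Phi^\delta(y)=(\Phi(x^*+\delta y)-x^*)/\delta$. For a locally Lipschitz map $\varphi:\mathcal W\to\mathcal W$, define
$$\mathsf e_R(\varphi)=\limsup_{\delta\to0}\ \inf_{\Phi\in\mathcal S}\ \sup_{B_R}|\Phi^\delta-\varphi|.$$
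The triangle inequality gives $|\mathsf e_R(\varphi)-\mathsf e_R(\psi)|\le\sup_{B_R}|\varphi-\psi|$. If $\psi(B_R)\subset B_{R'-1}$ and $\mathsf e_R(\psi)<1$, it also gives
$$\mathsf e_R(\varphi\circ\psi)\le\mathsf e_{R'}(\varphi)+\mathrm{Lip}(\varphi|_{B_{R'}})\,\mathsf e_R(\psi).\tag{3}$$

Let $\mathcal M$ be the set of locally Lipschitz maps with $\mathsf e_R=0$ for every $R$. Within that class it is closed under composition and locally uniform limits. By Lemma B.4 it contains $\mathrm{GL}^+$, and hence the coordinate projections.

**Lemma B.5.** *In any linear coordinates, $\mathcal M$ contains the shear $y\mapsto y+\psi(y_i)e_j$, for $i\ne j$ and every Lipschitz $\psi$ with $\psi(0)=0$.*

*Proof.* Let $\mathcal L$ be the set of polynomial fields $G$ such that $\mathsf e_R(\mathrm{id}+hG)=o(h)$ as $h\downarrow0$, for every $R$. It is closed under positive multiples and under locally uniform limits that are polynomial. By (3), it is closed under conjugation by $\mathrm{GL}^+$.

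*Step 1: $P\in\mathcal L$.* The loop of Lemma B.4 satisfies $\Phi^\delta=\mathrm{id}+\delta P+O(\delta^2)$ on bounded sets. For small $h$, its $\lfloor h/\delta\rfloor$-th iterate is $\mathrm{id}+hP+O(h^2+\delta)$ on $B_R$.

*Step 2: extracting a shear field.* Let $G\in\mathcal L$ be homogeneous of degree $k$ and not radial. Choose a basis in which $G(e_1)=e_2$, and put $M_\theta=\mathrm{diag}(1,\theta^2,\theta,\dots,\theta)$. As $\theta\downarrow0$,
$$\theta^2M_\theta^{-1}G(M_\theta y)\longrightarrow y_1^ke_2,$$
so this field lies in $\mathcal L$. Given nonzero $\xi,\zeta$ with $\xi\cdot\zeta=0$, conjugation by $\mathrm{GL}^+$ then gives $(\pm\xi\cdot y)^k\zeta\in\mathcal L$ for at least one sign. Hence $\mathcal L$ contains all the shear fields $(\xi\cdot y)^k\zeta$, provided that $k$ is even or $-G\in\mathcal L$.

*Step 3: integrating.* If $G\in\mathcal L$ is a shear field, then $(\mathrm{id}+G/N)^j=\mathrm{id}+jG/N$. Applying (3) repeatedly, with $R'$ and $C$ independent of $N$, gives
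$$\mathsf e_R(\mathrm{id}+G)\le N(1+C/N)^N\,\mathsf e_{R'}(\mathrm{id}+G/N)\longrightarrow0.$$
Thus $\mathrm{id}+G\in\mathcal M$. By Steps 1 and 2, $\mathcal M$ contains all shears of degree two.

*Step 4: raising the degree.* Suppose that $\mathcal M$ contains all shears of degree $k\ge2$. With $G=y_1^ke_2$ and $H=\pm y_2^2e_1$, direct expansion gives
$$(\mathrm{id}-\tau H)\circ(\mathrm{id}-\tau G)\circ(\mathrm{id}+\tau H)\circ(\mathrm{id}+\tau G)=\mathrm{id}\pm\tau^2G'+O(\tau^3),$$
where $G'=2y_1^ky_2e_1-ky_1^{k-1}y_2^2e_2$. Hence $\pm G'\in\mathcal L$. This field has degree $k+1$, and its value at $e_1+e_2$ shows that it is not radial. Steps 2 and 3 give all shears of degree $k+1$.

Linear shears lie in $\mathrm{GL}^+$. Composition now gives every polynomial $\psi$ vanishing at zero, and the Weierstrass theorem finishes the proof. ∎

**Lemma B.6.** *If the first marginal of a law $\mu$ on $\mathcal W$ has no atoms, then $\{\varphi_\#\mu:\varphi\in\mathcal M\}$ is weakly dense among all laws on $\mathcal W$.*

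*Proof.* It suffices to approximate a finite sum $\sum_l\pi_l\delta_{c^l}$ in which the second coordinates $c^l_2$ are distinct and nonzero. Partition $\mathbb R$ into intervals of masses $\pi_l$ under the first marginal.

For $j\ge2$, choose a Lipschitz $\psi_j$, vanishing at zero, that equals $c_j^l$ on the $l$-th interval outside a set of arbitrarily small mass. Choose a Lipschitz $\psi_1$ with $\psi_1(0)=0$ and $\psi_1(c_2^l)=c_1^l$. Each arrow in
$$y\mapsto(y_1,0,\dots,0)\mapsto(y_1,\psi_2(y_1),\dots,\psi_n(y_1))\mapsto(0,\psi_2(y_1),\dots,\psi_n(y_1))$$
is given by a map in $\mathcal M$. Follow these by the shear $y\mapsto y+\psi_1(y_2)e_1$. Outside the exceptional set, the composition sends $y$ to $c^l$ when $y_1$ lies in the $l$-th interval. ∎

### B.4 Magnification

Let $\Psi$ be a loop with derivative $2I$, and put $H_k(y)=\Psi^k(x^*+2^{-k}y)-x^*$, where $\Psi^k$ is the $k$-th iterate. The following estimate is the one behind Poincaré's linearization.

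**Lemma B.7.** *There is $\varrho>0$ such that $H_k-\mathrm{id}$ is $\frac12$-Lipschitz on $B_\varrho$ for every $k$.*

*Proof.* Write $\Psi(x^*+y)=x^*+2(y+\phi(y))$, where $\phi(0)=0$ and $\|\nabla\phi(y)\|\le C|y|$ on $B_1$. Then
$$H_k=T_1\circ\dots\circ T_k,\qquad T_j(y)=y+2^j\phi(2^{-j}y).$$
Choose $\varrho\le\frac12$ with $e^{2C\varrho}\le\frac32$. On $B_{2\varrho}$ we have $\|\nabla T_j-I\|\le2C\varrho\,2^{-j}$. By downward induction on $j$, each $T_j\circ\dots\circ T_k$ maps $B_\varrho$ into $B_{2\varrho}$, with derivative within $e^{2C\varrho}-1\le\frac12$ of $I$. ∎

Since $H_k(0)=0$, every subsequence of $(H_k)$ has a further subsequence converging uniformly on $B_\varrho$. Any limit $H$ fixes zero and satisfies the same Lipschitz bound. By the contraction principle, it has a continuous right inverse from $B_{\varrho/4}$ into $B_{\varrho/2}$.

By Lemma B.3(c), the backward flow of $F_{\delta_0}$ eventually brings $B_{R_g}$ into any neighborhood of zero. Following $\Phi_{\rm out}$ by a long enough forward flow therefore gives $\Xi\in\mathcal S$ with
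$$\Xi(x^*+B_{\varrho/4})\supset B_{R_g}.\tag{4}$$

### B.5 Ordinary encodings and noise

Fix the noise schedule and the encoding on $[0,t_0]$, and let $s_0$ correspond to $t_0$. Let $x_s$ be the projection of $X_s$ on $\mathcal W$. By (1), the orthogonal component tends to zero in law, whatever the encoding.

Let $\mathcal R$ be the set of weak limits of $\mathrm{Law}(x_{s_k})$ with $s_k\to\infty$, where the continuous extension of the encoding may depend on $k$. This set is closed. We must show that it contains every law on $B_{R_g}$.

**Programs are allowed.** Suppose that (1) is run with a program on $[s_0,s_1]$. Approximate $\nu_s$ by piecewise constant measures with finite support in $\mathbb R$, cycle rapidly through their atoms, and interpolate on short intervals. This gives continuous real encodings $p^k$, with the prescribed value at $s_0$, such that $ds\,\delta_{p^k_s}\to ds\,\nu_s$ weakly.

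Along each sample path of the averaged equation, the time integral of the difference of the two drifts tends to zero. The convergence is uniform in the upper limit, by equicontinuity. The drifts are uniformly Lipschitz, so Gronwall's inequality gives pathwise convergence of the solutions. Hence allowing programs does not change $\mathcal R$.

**Invariance.** If $\zeta\in\mathcal R$ and $\Phi\in\mathcal S$, then $\Phi_\#\zeta\in\mathcal R$. To see this, append the program of $\Phi$ at time $s_k$. Its duration $T$ is fixed, while $a(s)\to a$ and $\int_{s_k}^\infty\omega\to0$. Gronwall's inequality gives $x_{s_k+T}-\Phi(x_{s_k})\to0$ in probability.

It remains to find in $\mathcal R$ a small cloud that has not collapsed to a point. Use an orthonormal eigenbasis of $\sum_iu_iu_i^\top$ on $\mathcal W$, with eigenvalues $\ell_1\ge\dots\ge\ell_n$. Note that $\ell_1\ge g^2\lambda^2>2a$.

**Lemma B.8.** *There are random vectors $V_k$ with laws in $\mathcal R$ such that, along a subsequence, $2^kV_k$ converges in law to some $\mu$ whose first marginal has no atoms.*

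*Proof.* For each noise path, $x_0\mapsto x_{s_0}$ is a diffeomorphism. Hence $x_{s_0}$ has a density. It also has a finite second moment.

Fix $\delta=2^{-k}$. On $[s_0,s_1]$, use $\nu=\frac12(\delta_{-\infty}+\delta_{+\infty})$, which cancels the nonlinear term. After $s_1$, use $p=0$. Let $y_s$ solve the same equation, with the same noise and with $y_{s_0}=x_{s_0}$, but with the drift linearized at zero. Its coordinates are
$$y_s^j=c_j(s)\,x_{s_0}^j+c_j'(s)\,N_j(s),$$
where the $N_j(s)$ are independent standard Gaussians, independent of $x_{s_0}$. The quantities $S_j=c_j^2+c_j'^2$ satisfy
$$\dot S_j=2\big(\ell_j\mathbf 1_{s>s_1}-a(s)\big)S_j+\omega(s),\qquad S_j(s_0)=1.$$
Therefore $S_j\le S_1$, and $\mathbb E|y_s|^2\le CS_1(s)$.

For large $s_1$, we have $S_1(s_1)<\delta^2$ and $\ell_1-a(s)\ge a$ for all $s\ge s_1$. Let $s_2>s_1$ be the time at which $S_1=\delta^2$. For $s\in[s_1,s_2]$, put
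$$E(s)=\exp\int_s^{s_2}(\ell_1-a(s'))\,ds',$$
so that $S_1(s)\le\delta^2E(s)^{-2}$.

The map $x\mapsto\sum_iu_i\tanh(u_i\cdot x)$ is $\ell_1$-Lipschitz and differs from its linearization by at most $C|x|^2$. Since $x_{s_1}=y_{s_1}$, Gronwall's inequality gives
$$\mathbb E|x_{s_2}-y_{s_2}|\le C\int_{s_1}^{s_2}E(s)\,\mathbb E|y_s|^2\,ds\le C'\delta^2\int_{s_1}^{s_2}\frac{ds}{E(s)}\le\frac{C'\delta^2}{a}.$$
The constants do not depend on $\delta$ or $s_1$.

Let $s_1\to\infty$ along a sequence on which the law of $x_{s_2}$ and the bounded coefficients $(c_j,c_j')(s_2)/\delta$ converge. Call the limit in law $V_k$. Then $2^kV_k$ is within $O(2^{-k})$, in the distance $W_1$, of a vector $(\bar c_jx_{s_0}^j+\bar c_j'N_j)_j$ with coefficients in $[-1,1]$ and $\bar c_1^2+\bar c_1'^2=1$. Take a subsequence in $k$ on which these coefficients converge. The first coordinate of the limit has a density. ∎

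### B.6 Conclusion

Let $\rho$ be supported on $B_{R_g}$. Pass to a subsequence on which Lemma B.8 holds and $H_k\to H$. By (4) and the right inverse of $H$, there is a law $\rho'$ on $B_{\varrho/2}$ whose image under $y\mapsto\Xi(x^*+H(y))$ is $\rho$.

After composing $\Phi_{\rm in}$ with a loop, we may assume that its derivative at zero is $I$. Then $2^k(\Phi_{\rm in}(V_k)-x^*)$ converges in law to $\mu$. Lemma B.6, the definition of $\mathcal M$ and a diagonal argument give $\Phi_k\in\mathcal S$ such that
$$Y_k:=2^k\big(\Phi_k(\Phi_{\rm in}(V_k))-x^*\big)$$
converges in law to $\rho'$. In particular, $Y_k\in B_\varrho$ with probability tending to one. Hence
$$\Xi\circ\Psi^k\circ\Phi_k\circ\Phi_{\rm in}(V_k)=\Xi\big(x^*+H_k(Y_k)\big)$$
converges in law to $\rho$. Each of these laws lies in $\mathcal R$ by invariance, and $\mathcal R$ is closed. So $\rho\in\mathcal R$, which proves Result 2.2 with $c=\lambda/(3a)$. ∎

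## C Derivation of Result 2.3

We construct a set $\mathcal K$ of laws that is weakly closed, is invariant under dilations, contains every generated law, and does not contain $\mathrm{Unif}[0,e]$ for some unit $e\in\mathcal W$. The $W_2$ distance from this law to $\mathcal K$ is then some $c>0$, and dilation gives the result.

**Disconnected frames.** The frame splits between two nonzero orthogonal subspaces of $\mathcal W$. The projections of $X_t$ on them start independent and evolve separately. Let $\mathcal K$ be the set of laws under which these projections are independent, and take $e$ with a nonzero component in each subspace.

**Connected frames.** Apply Lemma A.1 to $(P_{11},\dots,P_{rr})$. The first alternative would make the frame frustrated. There is therefore a closed union of lines $\mathcal C\subsetneq\mathcal W$, with nonempty interior, that is invariant under stretchings.

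Let $\Delta_s$ be the projection on $\mathcal W$ of the difference of two independent samples. Since $\sigma$ is nondecreasing and Lipschitz, equation (1) with $\epsilon\equiv0$ gives
$$\dot\Delta_s=\Big((b-1)I+\sum_iD_i(s)P_{ii}\Big)\Delta_s,$$
with $D_i(s)\ge0$ bounded and measurable along each pair of trajectories. Approximating the $D_i$ by step functions shows that the propagator is a limit of products of maps of the form (2). It therefore preserves $\mathcal C$, and
$$\mathbb P(\Delta_s\in\mathcal C)\ge\mathbb P(\Delta_0\in\mathcal C)=:c_0>0.$$

Let $\mathcal K$ be the set of laws for which the projected difference of two independent samples lies in $\mathcal C$ with probability at least $c_0$. It is invariant under dilations. It is weakly closed by the portmanteau theorem, since $\mathcal C$ is closed. For a unit vector $e\in\mathcal W\setminus\mathcal C$, the corresponding probability under $\mathrm{Unif}[0,e]$ is zero. ∎

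## D Derivation of Corollaries 2.4 and 3.1

### D.1 Optimal width

Let $\mathcal E$ be the subspace spanned by $B$. The component of $X_t$ orthogonal to the weights is a centered Gaussian, so a Dirac mass outside their span cannot be approached. Universality on $B$ thus forces $\mathcal E\subset\mathcal W$ and $r\ge\kappa$.

If $r=\kappa\in\{2,3\}$, the frame is a basis of $\mathcal E$. It is not frustrated by Result 2.1(2), and Result 2.3 rules out universality.

For the upper bounds, use a regular simplex in $\mathcal E$ when $\kappa=2,3$. When $\kappa\ge4$, use a basis of $\mathcal E$ with Gram matrix $I+\eta K$, where $K_{34}=K_{43}=-1$, all other entries of $K$ equal $1$, and $\eta>0$ is small. These frames are frustrated by Result 2.1. Apply Result 2.2 with a generic $v$ and a gain large enough that $B\subset B_{cg}$. ∎

### D.2 Untrained networks

By the central limit theorem, $Q=I+d^{-1/2}K_d$, where $K_d$ converges in law to a symmetric matrix $K$ whose entries above the diagonal are independent standard Gaussians. By rotation invariance, universality depends on the frame only through $Q$. We may therefore use Skorokhod's representation and assume that $K_d\to K$ almost surely. As before, we take $v_i>0$.

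Choose $m$ by Lemma B.2 for an orthonormal frame. For $Q$ in a small compact neighborhood of $I$, the vector $q$ stays strictly decreasing and $\lambda\ge1/(2\sqrt r)$. Lemma B.3, applied with the fixed set $\mathcal D_0$ of A.3, gives one $g_0$ for this whole neighborhood.

Suppose that the triangle products of $K$ take both signs. Then $\mathcal D_0$ is generating for all large $d$, by A.3. Appendix B shows that the network is universal on $B_{R_g}$, which contains $B_{g/(6a\sqrt r)}$.

Suppose instead that all triangle products have the same sign. Change the signs of the frame vectors so that each $K_{1j}$, $j\geq2$, has that sign. All off-diagonal entries of $K$ then have it, and so do those of $Q$ for large $d$. By Results 2.1(2) and 2.3, the network is universal on no ball of $\mathcal W$.

The signs of the $(r-1)(r-2)/2$ triangles through index $1$ are independent and uniform. All triangles have a given sign exactly when these do. The second case therefore has probability $2\cdot2^{-(r-1)(r-2)/2}$. ∎
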